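# When simplicial similarity separates groups, with an application to hierarchical clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simplicial similarity is the probability that a random simplex contains two given points. López and Romo proposed it as an affine invariant basis for hierarchical clustering. We determine when it detects the gaps between groups. The model is a mixture of $k$ groups in $\mathbb R^d$ with fixed weights and fixed light-tailed, regular densities, whose centers move apart at scale $t$. The dissimilarities between all pairs of groups diverge if, and only if, the centers are in convex position and lie in a hyperplane. For centers in general position this means $k\le d$. Under this condition, some level of the average linkage tree of $n$ observations has expected error $O(1/\log\min(n,t))$. If, in addition, the densities are smooth and $t\le n^{1/(6d)}$, Ward's method has expected error $O(\log\log\log n/\log t)$. Finally, we study the normal completion that was introduced to reveal gaps. For two bounded groups with sufficiently unequal weights, it makes Ward's method inconsistent, however fast the groups separate.

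**Keywords:** Statistical depth; Simplicial similarity; Hierarchical clustering; Ward's method; Consistency.

## 1 INTRODUCTION

Hierarchical clustering depends on the coordinates in which dissimilarities are measured. A linear change of variables can hide well separated groups from the Euclidean distance. Standardizing by the total covariance removes this dependence, but it keeps the groups at a bounded distance, no matter how wide the gaps are. The covariance within groups would be the right scale, but it is unknown until the groups have been found.

López and Romo (2010) approached this problem through the simplicial depth of Liu (1990). They measured the proximity of two points by the probability that a random simplex contains both. They suspected that this similarity overlooks empty regions, so they completed the empirical distribution with a fitted normal one before applying Ward's method. Their evidence on clustering consists of fourteen simulated planar samples.

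We ask whether the method recovers well separated groups. Consider $k$ groups with fixed weights and fixed regular shapes (Definition 2), centered at $t\mu_1,\dots,t\mu_k$. Let $r$ be the dimension of the affine hull of the centers. The results are as follows.

1. Without completion, the dissimilarity stays bounded in mean within a group. Between groups at two vertices of the convex hull of the centers, it equals $(d-r)\log t+O_P(1)$. It diverges for all pairs of groups exactly when every center is a vertex and $r<d$ (Theorem 7).
2. In that case, some level of the average linkage tree is consistent whenever $n,t\to\infty$ (Theorem 9). For smooth shapes and $t\le n^{1/(6d)}$, Ward's partition into $k$ clusters has expected error $O(\log\log\log n/\log t)$ (Theorem 12). No observation is trimmed and no scatter matrix is estimated.
3. With completion, all dissimilarities stay bounded in mean. For two bounded groups with sufficiently unequal weights, Ward's method is then inconsistent (Theorem 15).

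To our knowledge, no recovery guarantee was available for this similarity. Jörnsten (2004) used depth in a partitioning method. Francisci et al. (2023) proved consistency for clustering by local depth, which requires a localization parameter. Brubaker and Vempala (2008) and Bakshi et al. (2024) obtain guarantees for non-spherical mixtures with algorithms based on moments. Their concern is efficiency in high dimension, whereas here $d$ is fixed.

The closest analysis of the method of Ward (1963) is that of Großwendt, Röglin and Schmidt (2019). Their recovery results need Euclidean data and a separation condition on every point. Neither is available here, and Balcan, Liang and Gupta (2014) show that a few exceptional points can mislead classical linkage methods. We therefore prove a stability bound for Ward's method that applies to arbitrary dissimilarities (Proposition 10).Section 2 recalls the similarity, and Section 3 introduces the model. Section 4 studies the population dissimilarity. Section 5 contains the clustering results, and Section 6 discusses their scope.

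## 2 Simplicial depth and similarity

Write $S[v_0,\dots,v_d]$ for the convex hull of $v_0,\dots,v_d\in\mathbb R^d$.

**Definition 1 (López and Romo (2010))** *Let $V_0,\dots,V_d$ be independent with distribution $G$. The simplicial similarity and dissimilarity are*

$$SS(x,y;G)=P\big(x,y\in S[V_0,\dots,V_d]\big),\qquad \delta(x,y;G)=-\log\frac{SS(x,y;G)}{\sqrt{SS(x,x;G)\,SS(y,y;G)}}.$$

The diagonal $SS(x,x;G)$ is the simplicial depth. Both functions are affine invariant, and $0\le\delta\le-\log SS$.

For a sample $X_1,\dots,X_n$ we consider two versions of the matrix $(\delta_{ij})$.

1. **Plain version.** It uses the proportion $SS_n(x,y)$ of the $\binom n{d+1}$ closed sample simplices that contain $x$ and $y$.
2. **Completed version.** It uses $G=\alpha N(\hat m,\hat\Sigma)+(1-\alpha)F_n$ with $0<\alpha<1$. Here $F_n$, $\hat m$ and $\hat\Sigma$ are the empirical distribution, mean and covariance. López and Romo take $\alpha=1/2$.

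When $d=1$ the plain version depends only on the ranks, so it cannot detect a gap. Higher dimensions behave differently.

## 3 Separated groups

Fix $k\ge2$ distinct points $\mu_1,\dots,\mu_k$, positive weights $w_a$ summing to one, and densities $f_a$, which we call shapes. For $t\ge2$, let $F_t$ have density

$$\sum_{a=1}^k w_a f_a(\,\cdot-t\mu_a).$$

An observation is thus $X_i=t\mu_{g_i}+Z_i$, with label $g_i$ and $Z_i\sim f_{g_i}$. By invariance, all results hold with the same constants for every nonsingular affine image of $F_t$.

To measure how far inside its group a point lies, set

$$\rho_a(z)=\sup\{s\in[0,(2+|z|)^{-1}]:\ f_a\ge s\text{ on the open ball }B(z,s)\}.$$

**Definition 2** *The shape $f_a$ is regular if:*

*(i) $(1+|z|)^Nf_a(z)$ is bounded for every $N$;*

*(ii) $\rho_a(0)>0$;*

*(iii) there are $c,C>0$ such that $P(\rho_a(Z)\le s)\le Cs^c$ for all $s>0$, where $Z\sim f_a$.*

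*It is smooth if, in addition, it is Lipschitz and $|\nabla f_a|$ satisfies (i).*

Normal densities are smooth, as are compactly supported Lipschitz densities that are positive at zero. Products of exponentials and uniform densities on rectangles, discs and rings are regular, once the origin is placed inside the support. The shapes of different groups need not be related.

**Definition 3** *Let $r$ be the dimension of the affine hull of $\mu_1,\dots,\mu_k$. The centers satisfy condition (C) if $r<d$ and each of them is a vertex of their convex hull.*

For centers in general position, (C) is equivalent to $k\le d$.

From now on the shapes are regular. The letters $c,C$ denote positive constants, also in exponents, that may change from line to line. They depend on the model but not on $n$ or $t$.

## 4 PROPERTIES

In this section,

$$X=t\mu_a+x,\quad Y=t\mu_b+y,\quad K^{ab}(x,y)=SS(X,Y;F_t),\quad \rho=\min(\rho_a(x),\rho_b(y)).$$

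Note that $\rho\le1/2$ and $|x|,|y|\le1/\rho$.

### 4.1 Lower and upper bounds

**Lemma 4** *We have $K^{aa}(x,y)\ge c\rho^C$, and $K^{ab}(x,y)\ge c\rho^Ct^{r-d}$ for $a\ne b$.*

**Proof.** Suppose first that $X\ne Y$. Given $V_2,\dots,V_d$, put

$$\Theta=|\det(Y-X,V_2-X,\dots,V_d-X)|.$$

Let $C_X$ be the interior of the cone with apex $X$ generated by $X-Y$ and the vectors $X-V_i$. Define $C_Y$ symmetrically.

If $V_0\in C_X$, then $X$ is interior to $S[V_0,Y,V_2,\dots,V_d]$. If also $V_1\in C_Y$, then neither $X$ nor $Y$ is an extreme point of the hull of all $d+3$ points, so both lie in $S[V_0,\dots,V_d]$. Hence, for any distribution $G$ and independent $V_i\sim G$,

$$SS(X,Y;G)\ge E[G(C_X)G(C_Y)].\tag{1}$$

Normalizing the generators gives

$$\operatorname{vol}(C_X\cap B(X,s))\ge\frac{s^d\,\Theta}{d!\,|X-Y|\prod_{i\ge2}|X-V_i|},\tag{2}$$

and similarly for $Y$.

By Definition 2(ii), at the cost of a constant factor we may take each $V_i$, $i\ge2$, uniform on a ball of fixed radius about a point $m_i\in\{t\mu_1,\dots,t\mu_k\}$ of our choice. Then

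$$K^{ab}(x,y)\ge c\rho^{2d+2}\,E\frac{\Theta^2}{|X-Y|^2\prod_{i\ge2}|X-V_i||Y-V_i|}.\tag{3}$$

For every $J\subseteq\{2,\dots,d\}$,

$$E\Theta^2\ge c\,\Big|(Y-X)\wedge\bigwedge_{i\in J}(m_i-X)\Big|^2.\tag{4}$$

Indeed, Jensen's inequality replaces $V_i$ by $m_i$ for $i\in J$. Each remaining $V_i$ has mean squared distance at least $c$ from every proper affine subspace.

Let $C_0$ be a large constant. If $a=b$ or $\rho t\le C_0$, take all $m_i=t\mu_a$ and $J=\emptyset$. The distances to the $V_i$ are at most $C/\rho$, so (3) is at least $c\rho^C$.

Otherwise, choose $r-1$ centers that form an affine basis of the hull together with $\mu_a$ and $\mu_b$. Use them for the indices in a set $J$, and use $\mu_a$ for the other $d-r$ indices. Then (4) is at least $ct^{2r}$. The denominator in (3) is at most $Ct^{2r}(t/\rho)^{d-r}$, which gives the claim.

If $X=Y$, use $SS(X,X;F_t)\ge K^{aa}(x,y')$ with $y'\ne x$ close to zero. ■

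**Lemma 5** *Let $\mu_a\neq\mu_b$ be vertices of the hull of the centers. Fix labels $g_0,\dots,g_d$. Let $\Omega(x,y)$ be the set of $(z_0,\dots,z_d)$ for which $S=S[t\mu_{g_0}+z_0,\dots,t\mu_{g_d}+z_d]$ contains $X$ and $Y$. With $N=(d+1)^2$,*

$$\int_{\Omega(x,y)}\prod_{i=0}^d(1+|z_i|)^{-N}dz\le C(1+|x|+|y|)^C\,t^{r-d}.$$

*In particular, $K^{ab}(x,y)$ satisfies the same bound.*

**Proof.** Let $B_R$ be the closed ball of radius $R$ about zero, and let $v_R(x,y)$ be the volume of $\Omega(x,y)\cap B_R^{d+1}$. We claim that, for $R\ge1$ and $x,y\in B_R$,

$$v_R(x,y)\le CR^{d(d+1)}(R/t)^{d-r}.\tag{5}$$

The lemma follows by summing over $R=2^m(1+|x|+|y|)$, $m\ge0$. The claim is trivial for $R\ge ct$, so assume that $R/t$ is small.

We first prove (5) on average over $x,y$. Fix $z\in B_R^{d+1}$, and let $n_a,n_b$ be the numbers of vertices with labels $a,b$. There is a linear functional that is at least $1$ on every $\mu_j-\mu_a$, $j\ne a$. Applying it shows that, if $x\in B_R$ and $X\in S$, then the barycentric coordinates of $X$ at the vertices outside group $a$ add up to at most $CR/t$. In particular $n_a\ge1$, and such points $x$ fill a volume of at most

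$$C\operatorname{vol}(S)\,(R/t)^{d+1-n_a}.$$

The same argument applies to $y$.

Let $r'\le r$ be the affine dimension of the centers used by $S$. Then $\operatorname{vol}(S)\le CR^d(t/R)^{r'}$. At least $r'+1$ labels occur, so $n_a+n_b\le d+2-r'$. The pairs $(x,y)\in B_R^2$ with $X,Y\in S$ therefore have volume at most

$$CR^{2d}(R/t)^{2d+2-n_a-n_b-2r'}\le CR^{2d}(R/t)^{d-r}.$$

Integrating over $z$ gives the averaged form of (5).

To obtain the pointwise form, let $\varphi$ be the affine function with $\varphi(X)=1$, $\varphi(Y)=0$ and gradient parallel to $X-Y$. Thus $|\nabla\varphi|\le C/t$. For $x',y'\in B_R$, the affine map

$$T(v)=v+\varphi(v)(x'-x)+(1-\varphi(v))(y'-y)\tag{6}$$

sends $X,Y$ to $t\mu_a+x'$, $t\mu_b+y'$. It maps each $t\mu_j+B_R$ into $t\mu_j+B_{CR}$, and its determinant is at least $1/2$. Hence $v_R(x,y)\le2^{d+1}v_{CR}(x',y')$. Averaging over $x',y'$ proves (5). ■

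### 4.2 Continuity and asymptotic behavior

**Lemma 6** *Let $h=|x-x'|+|y-y'|$.*

*(i) For all $a,b$, $|K^{ab}(x,y)-K^{ab}(x',y')|\le Ch$.*

*(ii) If the shapes are smooth, $\mu_a\ne\mu_b$ are vertices and $h\le c$, this difference is at most $Ch(1+|x|+|y|)^Ct^{r-d}$.*

**Proof.** (i) Suppose that a simplex contains exactly one of $X$ and $t\mu_a+x'$. Then some facet meets the segment between them, and some vertex of that facet has barycentric weight at least $1/d$ at the meeting point. This vertex lies within $dh$ of a hyperplane through $X$ and the other $d-1$ vertices of the facet. The one-dimensional marginal densities of $F_t$ are uniformly bounded, so this has probability at most $Ch$. The same holds for $Y$.

(ii) If $1+|x|+|y|\ge ct$, use (i). Otherwise, use the map (6) and affine invariance. They show that $K^{ab}(x',y')$ is the value of $K^{ab}(x,y)$ for the shapes

$$\tilde f_j(z)=|\det T|\;f_j\big(T(t\mu_j+z)-t\mu_j\big).$$

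The map $T$ moves $t\mu_j+z$ by at most $Ch(1+|z|)\le(1+|z|)/2$, and $|\det T-1|\le Ch$. By smoothness, $|\tilde f_j(z)-f_j(z)|\le Ch(1+|z|)^{-N}$. Replace the densities of the $d+1$ vertices one at a time and apply Lemma 5. ■

**Theorem 7** *Let the shapes be regular. Let $X$ and $Y$ be independent observations from groups $a$ and $b$, and put $\delta_t^{ab}=\delta(X,Y;F_t)$.*

*(i) $E\,\delta_t^{aa}\le C$.*

*(ii) If $\mu_a\ne\mu_b$ are vertices of the hull of the centers, then $E\,|\delta_t^{ab}-(d-r)\log t|\le C$.*

*(iii) As $t\to\infty$, $\delta_t^{ab}\to\infty$ in probability for all $a\ne b$ if, and only if, (C) holds.*

*(iv) Let $F_t^\alpha=\alpha N(m,\Sigma)+(1-\alpha)F_t$, where $m$ and $\Sigma$ are the mean and covariance of $F_t$. Then $E\,\delta(X,Y;F_t^\alpha)\le C_\alpha$ for all $a$, $b$ and $t$.*

**Proof.** Parts (i) and (ii) follow from Lemmas 4 and 5, because $\log(1/\rho)$ is integrable. Part (ii) shows that (C) is sufficient in (iii) and that $r<d$ is necessary.

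Suppose now that $\mu_a$ is not a vertex. It then lies in the relative interior of a simplex spanned by other centers $\mu_b,\mu_{b_1},\dots,\mu_{b_l}$. Let $\nu_j=\mu_{b_j}-\mu_b$, let $\nu=\sum_j\nu_j$, and let $\Lambda$ be the span of the $\nu_j$. Choose $o_0,\dots,o_{d-l}$ spanning a simplex in $\Lambda^\perp$ with zero in its relative interior. For a small fixed $\sigma>0$, consider the vertices

$$t\mu_b+\sigma(o_i-\nu)\quad(0\le i\le d-l),\qquad t\mu_{b_j}\quad(1\le j\le l).$$

Seen from $t\mu_b$, their hull converges to $\sigma\operatorname{conv}(o_i-\nu)+\operatorname{cone}(\nu_j)$, which has zero in its interior. After dividing the coordinates in $\Lambda$ by $t$, it converges to $\operatorname{conv}(\sigma o_i,\nu_j)$, which has $\mu_a-\mu_b$ in its interior.

In both limits, the coefficients of the point solve a nonsingular linear system and are strictly positive. This persists for all large $t$ when the vertices and the two points are perturbed by less than a small constant. By Definition 2(ii), $K^{ab}\ge c$ on a fixed neighborhood of $(0,0)$. Hence $\delta_t^{ab}$ does not diverge in probability.

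For (iv), retain only the simplices whose vertices all come from the normal component. Let $M$ be the Mahalanobis distance to $m$. The first bound of Lemma 4 uses only one group, so it applies to the standard normal distribution. It gives

$$\delta(X,Y;F_t^\alpha)\le C_\alpha\big(1+M(X)^2+M(Y)^2\big).$$

Finally, $EM(X)^2\le d/w_a$ and $EM(Y)^2\le d/w_b$. ■

## 5 APPLICATION TO CLUSTERING

For a partition $\mathcal P$ of $\{1,\dots,n\}$, match distinct blocks to distinct labels. Count the fraction of observations that are not in the block matched to their label. The minimum over matchings is $\operatorname{err}(\mathcal P)$.

Put $\Gamma_{ij}=1\{g_i\ne g_j\}$. For a block $A$, let $p_A\in\mathbb R^k$ be its vector of label proportions. A bar denotes an average: $\bar u_A$ is taken over $A$, and $\bar\delta_{AB}$ over $A\times B$. Thus $\bar\Gamma_{AA}=1-|p_A|^2$.

Sections 5.1 to 5.3 concern the plain version.

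### 5.1 The sample dissimilarity matrix

Write $\rho_i=\rho_{g_i}(Z_i)$, and let $\mathcal E$ be the event

$$\max_{i,j}|SS_n(X_i,X_j)-SS(X_i,X_j;F_t)|\le n^{-1/3}.$$

**Lemma 8** *We always have $0\le\delta_{ij}\le2\log n$, and $P(\mathcal E)\ge1-C/n$. Assume (C), and put $L=\frac13\log\min(n,t)$ and $u_i=C\log(1/\rho_i)$ with $C$ large. Then, on $\mathcal E$,*

$$L\,\Gamma_{ij}-u_i-u_j\le\delta_{ij}\le CL\,\Gamma_{ij}+u_i+u_j.\tag{7}$$

**Proof.** The simplices having $X_i$ and $X_j$ as vertices give $SS_n(X_i,X_j)\ge n^{-2}$.

The simplices using either point form a fraction at most $2(d+1)/n$. Conditionally on $X_i,X_j$, the others define a U-statistic with values in $[0,1]$ and mean $SS(X_i,X_j;F_t)$. By Hoeffding (1963), it deviates from its mean by more than $s$ with probability at most $2\exp(-2\lfloor(n-2)/(d+1)\rfloor s^2)$. A union bound gives the estimate for $P(\mathcal E)$.

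On $\mathcal E$ we have $SS_n\ge(SS/2)^6$ at all sample pairs. This is immediate if $SS\ge2n^{-1/3}$, and otherwise follows from $SS_n\ge n^{-2}$. Lemma 4 and $\delta_{ij}\le2\log n$ now give the upper bound in (7). They also give $SS_n(X_i,X_i)\ge c\rho_i^C$. For $g_i\neq g_j$, Lemma 5 gives

$$SS_n(X_i,X_j)\le C(\rho_i\rho_j)^{-C}t^{-1}+n^{-1/3},$$

and the lower bound follows. ■

### 5.2 Average linkage

Average linkage repeatedly merges the two blocks with the smallest $\bar\delta_{AB}$.

**Theorem 9** *Let the shapes be regular and assume (C). Then some partition $\mathcal P$ in the average linkage hierarchy satisfies*

$$E\operatorname{err}(\mathcal P)\le\frac C{\log\min(n,t)}.$$

**Proof.** Work on $\mathcal E$, with the notation of Lemma 8, and put $U=\sum_iu_i$. Stop the algorithm as soon as all averages between distinct blocks exceed $L/20$. Every block $A$ formed up to then has $\bar\delta_{AA}\le L/20$.

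Call such a block good if $\bar u_A\le L/40$, and bad otherwise. Singletons count as blocks. By (7), a good block has $1-|p_A|^2\le1/10$, so it has a dominant label with proportion at least $0.9$. Call an observation clean if it belongs to no bad block. The maximal bad blocks are disjoint, so at most $40U/L$ observations are not clean.

Suppose that a good block $A$ merges with $B$ into a good block with a different dominant label. Then $|B|\ge|A|$, so $\bar u_B\le L/20$. Moreover, the new label has proportion at least $0.9$ in $B$. By (7),

$$\bar\delta_{AB}\ge0.81L-L/40-L/20>L/20,$$

which is impossible. Hence each clean observation ends in a block dominated by its own label.

Let $N_a$ be the union of the final good blocks dominated by $a$. If it is nonempty, let $B_a$ be the largest of them. At least $|N_a|\,|N_a\setminus B_a|$ ordered pairs of $N_a$ lie in different blocks. Every point of $N_a$ with a label other than $a$ is not clean. The stopping rule and (7) give

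$$\frac L{20}|N_a|\,|N_a\setminus B_a|\le\sum_{i,j\in N_a}\delta_{ij}\le C|N_a|U.$$

Matching $B_a$ to $a$ yields $\operatorname{err}\le CU/(Ln)$. Since $EU\le Cn$, the theorem follows. ■

### 5.3 Ward's method

For a symmetric matrix $D$, put

$$W_D(A)=\frac1{2|A|}\sum_{i,j\in A}D_{ij},\qquad W_D(\mathcal P)=\sum_{A\in\mathcal P}W_D(A),$$

with $W_D(\emptyset)=0$. Ward's method performs at each step a merge that increases $W_D$ the least; see Székely and Rizzo (2005) for this formulation. The cost of merging $A$ and $B$ is

$$\Delta(A,B)=\frac{|A||B|}{|A|+|B|}\Big(\bar D_{AB}-\tfrac12\bar D_{AA}-\tfrac12\bar D_{BB}\Big).\tag{8}$$

The two usual conventions are $D_{ij}=\delta_{ij}^q$ with $q=1$ or $q=2$. We cover both.

Let $\mathcal P_j$ be Ward's partition with $j$ blocks, and let $H_j$ be the cost of the next merge. By direct expansion, merging blocks $A_1,\dots,A_l$ costs

$$\sum_{i<i'}\frac{|A_i|+|A_{i'}|}{|A_1|+\dots+|A_l|}\,\Delta(A_i,A_{i'}).$$

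The coefficients add up to $l-1$. Hence every coarsening $\mathcal Q$ of $\mathcal P_j$ satisfies

$$(j-|\mathcal Q|)H_j\le W_D(\mathcal Q)-W_D(\mathcal P_j).\tag{9}$$

If $D$ is nonnegative with zero diagonal, taking $\mathcal Q=\mathcal P_{j-2}$ gives $0\le H_n\le\dots\le H_2$.

We measure a perturbation $e$ of the ideal block matrix by the seminorm

$$\|e\|_v=\sup\sum_s|W_e(\mathcal Q_{s+1})-W_e(\mathcal Q_s)|,$$

where the supremum runs over all chains of successively coarser partitions.

**Proposition 10** *Let $D=L\Gamma+e$ be any nonnegative symmetric matrix with zero diagonal, where $L>0$. Let $n_{\min}\ge1$ be the size of the smallest group. For $n\ge n_0(k)$,*

$$\operatorname{err}(\mathcal P_k)\le\frac{C_k}{n_{\min}}\Big(\frac{\|e\|_v\log\log\log n}L+\frac n{\log n}\Big).$$

**Proof.** Constants here depend only on $k$. Define the impurity

$$I(\mathcal P)=W_\Gamma(\mathcal P)=\tfrac12\sum_{A\in\mathcal P}|A|(1-|p_A|^2),\qquad I_j=I(\mathcal P_j).$$

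Merging a family of blocks increases $I$ by $\min_{p}\frac12\sum_A|A||p_A-p|^2$. Put $E_j=\|e\|_v+\sum_{i>j}H_i$, so that $LI_j\le E_j$.

*The last merges.* For $j>k$, choose a net of the probability simplex that contains its $k$ vertices, has at most $\max(k,j/2)$ points, and has mesh $\gamma\le Cj^{-1/k}$. The distance from $p_A$ to the nearest vertex is at most $\sqrt2(1-|p_A|^2)$. Its squared distance to the net is therefore at most $\sqrt2\gamma(1-|p_A|^2)$.

Merge the blocks of $\mathcal P_j$ that have the same nearest net point. By (9),

$$H_j\le Cj^{-1-1/k}E_j+C\|e\|_v/j.$$

Since $E_{j-1}=E_j+H_j$ and $\prod_j(1+Cj^{-1-1/k})$ converges, we obtain

$$LI_k\le C(E_J+\|e\|_v\log J)\qquad(k\le J\le n).\tag{10}$$

*The earlier merges.* Put $\lambda=\log\log n$. Let $R$ be the smallest power of two with $R\ge\lambda^{k+2}$, and let $J$ be the smallest power of two with $J\ge kR$. Fix a power of two $j\in[J,n]$. For $A\in\mathcal P_j$, let $A^*$ be the block of $\mathcal P_{j/R}$ that contains it. Then

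$$\iota_j:=I_{j/R}-I_j=\tfrac12\sum_{A\in\mathcal P_j}|A||p_A-p_{A^*}|^2.$$

By Markov's inequality, at least $j/2$ blocks satisfy both $|A|\le4n/j$ and $|A||p_A-p_{A^*}|^2\le8\iota_j/j$. We sort these blocks into classes.

- If $|A|\le n/(j\log^2n)$, the class is determined by $A^*$.
- Otherwise, $m=\lfloor\log_2|A|\rfloor$ takes at most $C\lambda$ values, and $p_A$ lies within $s_m=(8\iota_j/(j2^m))^{1/2}$ of $p_{A^*}$. Cover this ball by at most $(3\lambda)^k$ balls of radius $s_m/\lambda$. The class is determined by $A^*$, $m$ and a small ball containing $p_A$.

For large $n$ there are at most $C\lambda^{k+1}j/R\le j/4$ classes. Merge the blocks in each class, obtaining a partition $\mathcal Q_j$ between $\mathcal P_j$ and $\mathcal P_{j/R}$. The number of blocks drops by at least $j/4$, and $I$ increases by at most $n/\log^2n+8\iota_j/\lambda^2$. By (9),

$$\tfrac14jH_j\le L\Big(\frac n{\log^2n}+\frac{8\iota_j}{\lambda^2}\Big)+|W_e(\mathcal Q_j)-W_e(\mathcal P_j)|.$$

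Group the values of $j$ by the residue of $\log_2j$ modulo $\log_2R$. Within each group, the partitions $\mathcal P_j,\mathcal Q_j$ form a single chain, and the $\iota_j$ add up to at most $I_k$. By monotonicity of the costs,

$$\sum_{i>J}H_i\le\sum_jjH_j\le C\log R\,\Big(\frac{LI_k}{\lambda^2}+\|e\|_v\Big)+\frac{CLn}{\log n}.$$

Insert this in (10). Both $\log R$ and $\log J$ are $O(\log\lambda)$, so the term in $I_k$ can be absorbed for large $n$. This gives

$$I_k\le C\big(\|e\|_v\log\lambda/L+n/\log n\big).$$

At most $2I_k$ observations differ from the most frequent label of their block. If $2I_k<n_{\min}$, every label is the most frequent one in some block, so these labels define a matching. In all cases, $\operatorname{err}(\mathcal P_k)\le2I_k/n_{\min}$. ■

The seminorm can be bounded without any positive definiteness.

**Lemma 11** *Split the indices into at most $M$ classes. Suppose that $e$ is symmetric, is constant on each product of two classes, and satisfies $|e_{ij}|\le u_i+u_j$. Then*

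$$\|e\|_v\le C\log(2M)\Big(n\sum_iu_i^2\Big)^{1/2}$$

*with an absolute constant $C$.*

**Proof.** Let $\Pi_{\mathcal Q}$ be the matrix that averages over the blocks of $\mathcal Q$. Then $W_e(\mathcal Q)=\frac12\operatorname{tr}(e\Pi_{\mathcal Q})$. The variation along a chain equals $\frac12\operatorname{tr}(eT)$, where $T=\sum_s\pm(\Pi_{\mathcal Q_s}-\Pi_{\mathcal Q_{s+1}})$ for suitable signs.

The symmetric matrix $T$ is a martingale transform with coefficients in $[-1,1]$. By Burkholder (1984), its norm on $\ell^p$ is at most $1/(p-1)$ for $1<p\le2$. For a class $B$, put $h_B=1+\log(n/|B|)$. Hölder's inequality with $p=1+1/h_B$ gives $\|T1_B\|_1\le3|B|h_B$. With $u_B=\min_{i\in B}u_i$,

$$\tfrac12\operatorname{tr}(eT)\le\tfrac12\sum_{B,B'}(u_B+u_{B'})|\langle1_{B'},T1_B\rangle|\le3\sum_Bu_B|B|h_B.$$

Classes with $|B|\ge n/M^2$ have $h_B\le1+2\log M$. The others have $|B|h_B^2\le C\sqrt{n|B|}\le Cn/M$. Hence $\sum_B|B|h_B^2\le Cn\log^2(2M)$, and the Cauchy–Schwarz inequality finishes the proof. ■

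**Theorem 12** *Let the shapes be smooth and assume (C). For $q\in\{1,2\}$, all sufficiently large $n$ and $2\le t\le n^{1/(6d)}$, Ward's method applied to $(\delta_{ij}^q)$ satisfies*

$$E\operatorname{err}(\mathcal P_k)\le C\,\frac{\log\log\log n}{\log t}.$$

**Proof.** Now let $L=(d-r)\log t$. Rescaling the matrix does not affect the algorithm, so put $e_{ij}=\delta_{ij}^q/L^{q-1}-L\Gamma_{ij}$. We have $n_{\min}\ge cn$ with probability at least $1-C/n$. By Proposition 10, it suffices to show that $E[\|e\|_v1_{\mathcal E}]\le Cn$.

We first establish two properties on $\mathcal E$, writing $\rho_{ij}=\min(\rho_i,\rho_j)$.

(a) $|e_{ij}|\le C\log^q(1/\rho_{ij})$.

(b) Suppose that $g_i=g_{i'}$ and $g_j=g_{j'}$, that the four values of $\rho$ are at least $s\ge n^{-c}$, and that $h=|Z_i-Z_{i'}|+|Z_j-Z_{j'}|\le c$. Then $|e_{ij}-e_{i'j'}|\le Cs^{-C}(h+n^{-1/6})$.

Consider $q=1$ and set $\kappa_{ij}=t^{(d-r)\Gamma_{ij}}SS_n(X_i,X_j)$. Then

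$$e_{ij}=-\log\kappa_{ij}+\tfrac12\log\kappa_{ii}+\tfrac12\log\kappa_{jj}.$$

On $\mathcal E$, $\kappa_{ij}$ is within $t^dn^{-1/3}\le n^{-1/6}$ of its population counterpart. When $\rho_{ij}\ge s$, Lemmas 4 and 5 place that counterpart in $[cs^C,Cs^{-C}]$, and Lemma 6 bounds its increments by $Cs^{-C}h$. This proves (b), and also (a) when $\rho_{ij}\ge n^{-c}$. In the remaining case, (a) follows from $|e_{ij}|\le2\log n$. Passing to $q=2$ replaces $e_{ij}$ by $2e_{ij}\Gamma_{ij}+e_{ij}^2/L$, so (a) and (b) hold for it too.

We now approximate $e$ at levels $m=0,\dots,m_*$, where $m_*=\lfloor c_1\log n\rfloor$ and $c_1$ is small. The indices with $\rho_i<2^{-m}$ form one exceptional class. The others have $|Z_i|\le2^m$. Classify them by their label and by the cube containing $Z_i$ in a grid of side $2^{-C_1m}$, with $C_1$ large. This gives at most $2^{C(m+1)}$ classes.

Choose a representative of each class. Let $e^{(m)}_{ij}$ be zero if $i$ or $j$ is exceptional, and otherwise the value of $e$ at their representatives. In particular $e^{(0)}=0$. By (a) and (b),

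$$|e_{ij}-e^{(m)}_{ij}|\le u_i^{(m)}+u_j^{(m)},\qquad u_i^{(m)}=C2^{-m}+C\log^2(1/\rho_i)\,1\{\rho_i<2^{-m}\}.$$

Definition 2(iii) gives $E(u_i^{(m)})^2\le C2^{-cm}$. Apply Lemma 11 to each $e^{(m+1)}-e^{(m)}$, using the common refinement of the two levels. Apply it also to $e-e^{(m_*)}$, using $n$ singleton classes. We obtain

$$E[\|e\|_v1_{\mathcal E}]\le Cn\sum_{m\ge0}(m+1)2^{-cm}+Cn2^{-cm_*}\log n\le Cn.\qquad■$$

### 5.4 The effect of the completion

Ward's method can prefer splitting a large group to isolating a small one (Balcan, Liang and Gupta (2014)). To show that completion forces an error of this kind, we must bound the total cost of the early merges uniformly in $n$. We use the following known facts.

**Lemma 13** *(i) The fibers of a semialgebraic set form a Vapnik–Chervonenkis class (van den Dries (1998), Chapter 5). For such a class, empirical measures converge uniformly at a distribution-free rate. For any probability $G$ and $0<\eta<1$, its indicators can be covered by $C\eta^{-v}$ balls of radius $\eta$ in $L^2(G)$, where $C$ and $v$ depend only on the class (van der Vaart and Wellner (1996)).*

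*(ii) Suppose that a subset of a ball in Hilbert space can be covered by $C\eta^{-v}$ balls of radius $\eta$ for each $0<\eta<1$. Then its convex hull can be covered by $\exp(C'\eta^{-2v/(v+2)})$ such balls, where $C'$ depends only on $C$, $v$ and the radius (Carl (1997)).*

**Lemma 14** *Let $G$ be any distribution. Consider at most $n$ points with $SS(x_i,x_l;G)\ge\beta>0$ for all $i,l$, and let $D_{il}=\delta(x_i,x_l;G)^q$ with $q\in\{1,2\}$. Among any $j\ge4$ disjoint sets of these points, there are two whose merge cost is at most*

$$\frac{C_\beta\,n}{j(\log j)^{1+\tau}}.$$

*Here $\tau>0$ depends only on $d$, and $C_\beta$ only on $d$ and $\beta$.*

**Proof.** If one of the sets is empty, merging it costs zero. So assume that none is.

Let $\psi_i$ be the indicator of $\{x_i\in S[V_0,\dots,V_d]\}$, normalized in $L^2(G^{d+1})$. Then $s_{il}=\langle\psi_i,\psi_l\rangle\ge\beta$ and $D_{il}=(-\log s_{il})^q$. By Lemma 13(i), the $\psi_i$ have covering numbers at most $C_\beta\eta^{-v}$, with $v=v(d)$.

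Split them into at most $C_\beta$ classes of diameter at most $\eta_0=\beta/100$. Choose a representative $\psi_B$ in each class $B$, and let $s_{BB'}=\langle\psi_B,\psi_{B'}\rangle$. For $i\in B$ put

$$\xi_i=\tfrac12\big(1,(\psi_i-\psi_B)/\eta_0\big),\qquad\text{so that }|\xi_i|^2\le\tfrac12.$$

For $i\in B$ and $l\in B'$, expanding the inner product gives $s_{il}/s_{BB'}-1=\langle\xi_i,O_{BB'}\xi_l\rangle$, with an operator of norm at most $12\eta_0/\beta\le1$.

The Taylor coefficients of $z\mapsto(-\log s_{BB'}-\log(1+z))^q$ are bounded by $C_\beta$. Take orthonormal vectors $\mathbf e_B$ and set $\Phi_i=\mathbf e_B\otimes(\xi_i^{\otimes m})_{m\ge0}$. Summing the series gives

$$D_{il}=\langle\Phi_i,O\Phi_l\rangle,\qquad\|O\|\le C_\beta.$$

On each class, $\Phi_i$ is a bounded Lipschitz function of $\xi_i$. Hence the $\Phi_i$ also have covering numbers at most $C_\beta\eta^{-v}$.

At least $j/2$ of the given sets have size at most $2n/j$. By Lemma 13(ii) and the pigeonhole principle, two of them satisfy $|\bar\Phi_A-\bar\Phi_{A'}|^2\le C_\beta(\log j)^{-1-2/v}$. The bracket in (8) equals $-\frac12\langle\bar\Phi_A-\bar\Phi_{A'},O(\bar\Phi_A-\bar\Phi_{A'})\rangle$, which proves the lemma with $\tau=2/v$. ■

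**Theorem 15** *Let $k=2$, let the shapes be regular with bounded supports, and fix $\alpha\in(0,1)$ and $q\in\{1,2\}$. There is $w_0>0$ with the following property. For weights $1-w$ and $w$ with $0<w<w_0$, there is $\varepsilon>0$ such that Ward's method applied to the completed matrix $(\delta_{ij}^q)$ satisfies*

$$P\big(\operatorname{err}(\mathcal P_2)>\varepsilon\big)\longrightarrow1$$

*for every sequence $t=t_n\to\infty$.*

**Proof.** Here $c$ and $C$ do not depend on $w\le1/2$, while $C_w$ may. Let $U_1$ and $U_2$ be the index sets of the two groups, and put $D_{ij}=\delta_{ij}^q$.

*Bounds on the matrix.* Let $\theta$ be the difference of the group means. Then $\Sigma\succeq c\,\mathrm{Id}+w(1-w)\theta\theta^\top$ and $\det\Sigma\le Ct^2$. After standardization, group 1 therefore lies in a ball of radius $C$, and group 2 in a ball of radius $Cw^{-1/2}$.

In particular, the total variation distance between $N(\hat m,\hat\Sigma)$ and $N(m,\Sigma)$ tends to zero in probability. Replace the laws of the vertices one at a time, and apply Lemma 13(i) to the sets $\{v:x,y\in S[v,v_1,\dots,v_d]\}$. It follows that the completed sample similarity differs from $SS(\cdot,\cdot;F_t^\alpha)$ by $o_P(1)$, uniformly in both arguments.

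We claim that the following hold with probability tending to one.

(a) The similarity is at least $c$ on $U_1\times U_1$, and at least $1/C_w$ on all sample pairs.

(b) $W_D(U_1)\ge cn$.

(c) $\Delta(U_1,U_2)\le Cnw\log^2(1/w)$.

For (a), retain the simplices with normal vertices, as in Theorem 7(iv).

For (b), choose two small disjoint balls close to the center of group 1. With probability at least $c$, a simplex contains the first ball and misses the second. For $x$ in the first and $y$ in the second, this gives $SS(x,y)\le(1-c)SS(x,x)$. Hence $\delta(x,y)\ge c$.

For (c), let $X$ be in group 1 and $Y=t\mu_2+y$ in group 2. Apply (1) to $G=F_t^\alpha$. Take $V_2,\dots,V_d$ uniform on a fixed ball about $t\mu_2$, at the cost of a factor $(cw)^{d-1}$. By (2),

$$G(C_Y)\ge cw\,\rho_2(y)^{d+1}\Theta/t.$$

Applying (2) in standardized coordinates to the normal component gives $G(C_X)\ge cw^{d/2}\Theta/t$. By (4), $E\Theta^2\ge ct^2$ for large $t$. Thus $SS(X,Y;G)\ge c(w\rho_2(y))^C$. Since $\log^2(1/\rho_2)$ is integrable, the law of large numbers gives $\bar D_{U_1U_2}\le C\log^2(1/w)$. Now (8) yields (c).

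*The contradiction.* Suppose that (a)–(c) hold and that $\mathcal P_2=\{A_1,A_2\}$ has error at most $\varepsilon$, with $A_1$ matched to label 1. Adding or removing one index changes $W_D(A)$ by at most $\max D_{ij}\le C_w$. Therefore

$$W_D(A_1)\ge(c-C_w\varepsilon)n,\qquad H_2\le\big(Cw\log^2(1/w)+C_w\varepsilon\big)n.$$

Let $H_j'$ be the cost of the merge that reduces $A_1$ from $j$ blocks to $j-1$. Then $W_D(A_1)=\sum_jH_j'$ and $H_j'\le H_2$. Also, $H_j'$ is the smallest cost among pairs of those $j$ blocks. For $j\ge4$, apply Lemma 14 first to these blocks and then to their intersections with $U_1$. By (a),

$$H_j'\le\frac{C_wn}{j(\log j)^{1+\tau}},\qquad H_j'\le\frac{Cn}{j(\log j)^{1+\tau}}+C_w\varepsilon n.$$

Given $4\le J_0<J_1$, use $H_j'\le H_2$ for $j\le J_0$, the second bound for $J_0<j\le J_1$, and the first for $j>J_1$. Summing gives

$$c\le\frac C{(\log J_0)^\tau}+CJ_0w\log^2(1/w)+\frac{C_w}{(\log J_1)^\tau}+C_wJ_1\varepsilon.$$

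Choose $J_0$ large, then $w$ small, then $J_1$ large and finally $\varepsilon$ small, so that each term is below $c/4$. This is a contradiction. ■

As an illustration, take $d\ge2$, two smooth shapes with bounded supports, sufficiently unequal weights, and $t_n=\log n$. By Theorems 12 and 15, Ward's method is consistent for the plain similarity and inconsistent for the completed one.

## 6 CONCLUSION

For groups of fixed regular shape that move apart, the plain simplicial dissimilarity diverges between all groups exactly when the centers are in convex position inside a hyperplane. Under this condition, average linkage recovers the groups at some level of its tree. So does Ward's method at $k$ clusters, for smooth shapes and in the range of Theorem 12, once $\log t$ grows faster than $\log\log\log n$. The normal completion removes the divergence and can destroy consistency.

These results have three limitations.

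1. The necessity of (C) concerns the dissimilarity, not every algorithm built on it. A bounded dissimilarity may still cluster a particular sample well, as the experiments of López and Romo show.
2. The error bounds decrease only logarithmically, and their constants depend on the dimension and the model.
3. We have not determined whether Theorem 12 needs the smoothness assumption, the triple logarithm or the upper limit on $t$.
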